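# A short proof of the error bounds for the sparse spatially clustered coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized spatially clustered coefficient (RSCC) estimator combines a fused lasso penalty with a group lasso penalty. Its main guarantee (Zhong et al., 2023, Theorem 2) bounds the estimation and prediction errors under a known intercept, restricted strong convexity, and one condition on each tuning parameter. A short, self-contained proof of this theorem is given. It rests on the observation that the condition on the group lasso parameter already controls all of the noise. The condition on the fusion parameter can therefore be dropped, together with the inverse incidence matrices in which it is expressed. What remains of the classical lasso argument needs only the triangle and Cauchy–Schwarz inequalities. Under the same assumptions, one further step lowers the constants 6 and 18 of the theorem to 2 and 2, which are optimal with or without the dropped condition.

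*Keywords:* Fused lasso; Group lasso; Restricted strong convexity; Varying coefficient regression

## 1. Introduction

In regression over a large spatial domain, the effect of a covariate may jump between regions, and many covariates may have no effect at all. Li and Sang (2019) address the first feature with a fusion penalty along a spanning tree. Zhong et al. (2023) address both with the RSCC estimator, which uses a weighted fusion penalty along chain graphs and a weighted group lasso penalty. Their Theorem 2 gives non-asymptotic bounds on its estimation and prediction errors.

Two lines of work bear on the proof of such bounds. Firstly, the analysis of the lasso compares the objective at the estimator and at the truth, places the error in a cone, and applies a restricted eigenvalue condition (Bickel et al., 2009). Lounici et al. (2011) carry this out for the weighted group lasso. Negahban et al. (2012), van de Geer (2014) and Bellec et al. (2017) extend it to general norms, using a dual norm and subspaces or projections adapted to the penalty.

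Secondly, for fusion penalties it is customary to rewrite the noise term through edge differences by inverting an augmented incidence matrix (see Padilla et al., 2018, Appendix A.1). The hypothesis that Zhong et al. (2023) place on their fusion parameter is expressed through such an inverse. Among studies with two penalties, Hebiri and van de Geer (2011) control the noise by an $\ell_1$ penalty in the presence of a quadratic smoothing penalty. Wang et al. (2022) bound the error of the sparse fused lasso under a Gaussian design, and Chen and Ran (2026) treat a mixed group and fused penalty through decomposability.

We show that the RSCC theorem needs no inverse matrices, dual norms or projections. Its hypothesis on the group lasso parameter lets the group penalty absorb the entire noise term, so the fusion penalty never has to be compared with the noise. The two penalties can then be handled together by sorting their terms according to whether they vanish at the truth. With a known intercept and the original restricted strong convexity assumption, this proves the full theorem in four displayed lines and with one hypothesis fewer.

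The outline of the proof is the classical one of Bickel et al. (2009), and its groupwise noise bound is that of Lounici et al. (2011, Lemma 3.1). Our contribution is to remove the fusion part of the noise analysis and to show that doing so costs nothing in the optimal constants. The only earlier proof of the theorem that we know of is in the supplement to Zhong et al. (2023). That supplement was not available to us, so our comparison rests on the constructions that the published statement requires.

Section 2 sets up the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs, which rely on no cited result.

## 2. Methodology

### 2.1. The RSCC estimator

As in Section 4 of Zhong et al. (2023), the global intercept is known and set to zero. The responses at $n\ge2$ locations satisfy

$$
\mathbf Y=\tilde{\mathbf X}\operatorname{vec}(\mathbf B^*)+\boldsymbol\epsilon,
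\qquad
\tilde{\mathbf X}\operatorname{vec}(\mathbf B)=\sum_{j=1}^p\operatorname{diag}(\mathbf X_j)\mathbf B_j, \tag{1}
$$

where $\mathbf X,\mathbf B^*\in\mathbb R^{n\times p}$ are the covariate and true coefficient matrices. The $j$th columns of $\mathbf X$ and $\mathbf B$ are written $\mathbf X_j$ and $\mathbf B_j$.

Variable $j$ has a chain that visits each location once, in the order $j_1,\dots,j_n$. Its incidence matrix $\mathbf H_j$ acts by $(\mathbf H_j\mathbf v)_i=v_{j_i}-v_{j_{i+1}}$. Let $\mathbf W_j=\operatorname{diag}(w_{j,1},\dots,w_{j,n-1})$ contain positive edge weights, and let $u_j>0$, $\lambda_1\ge0$ and $\lambda_2>0$. The estimator $\hat{\mathbf B}$ is any minimizer of

$$
L(\mathbf B)=\frac1{2n}\|\mathbf Y-\tilde{\mathbf X}\operatorname{vec}(\mathbf B)\|_2^2+P(\mathbf B),
\qquad
P(\mathbf B)=\sum_{j=1}^p\Big[\lambda_1\|\mathbf W_j\mathbf H_j\mathbf B_j\|_1+\lambda_2u_j\|\mathbf B_j\|_2\Big]. \tag{2}
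$$

All arguments below are deterministic, so the chains and weights may depend on the data.

### 2.2. Regrouping the penalty

Let $\mathcal J=\{j:\mathbf B_j^*\ne\mathbf 0\}$ and $\mathcal I_j=\{i:(\mathbf H_j\mathbf B_j^*)_i\ne0\}$. The penalty is a sum of seminorms, one for each edge and one for each column. Collect those indexed by $\mathcal I_j$ and $\mathcal J$ in $S$, and the rest in $T$:

$$
S(\mathbf V)=\sum_{j\in\mathcal J}\Big[\lambda_1\sum_{i\in\mathcal I_j}w_{j,i}|(\mathbf H_j\mathbf V_j)_i|+\lambda_2u_j\|\mathbf V_j\|_2\Big],
\qquad T=P-S. \tag{3}
$$

Then $S$ and $T$ are seminorms, and $T(\mathbf B^*)=0$.

This split does not require decomposability in the sense of Negahban et al. (2012), which can fail for the subspace $\{T=0\}$ and its orthogonal complement. For example, if $\mathbf B^*=(1,1)^T$ and $\mathbf V=(1,-1)^T$, then $P(\mathbf B^*+\mathbf V)<P(\mathbf B^*)+P(\mathbf V)$.

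## 3. Theorem

Theorem 1 below contains the theorem of Zhong et al. (2023). Proposition 1 is a supplement that identifies the best constants.

Write $Q(\mathbf V)=\|\tilde{\mathbf X}\operatorname{vec}(\mathbf V)\|_2^2/n$. With an empty maximum read as zero, put

$$
\bar m=\max_{j\in\mathcal J}|\mathcal I_j|,\qquad
\bar w=\max_{j\in\mathcal J,\ i\in\mathcal I_j}w_{j,i},\qquad
\bar u=\max_{j\in\mathcal J}u_j .
$$

The constants of the original theorem are

$$
a_1=\sqrt{|\mathcal J|\,\bar m}\;\bar w,\qquad a_2=\sqrt{|\mathcal J|}\;\bar u .
$$

Its restricted strong convexity assumption, in the notation (3), is the following.

**Assumption 1.** *For some $\gamma>0$, every $\mathbf V\in\mathbb R^{n\times p}$ with $T(\mathbf V)<3S(\mathbf V)$ satisfies $Q(\mathbf V)\ge\gamma\|\mathbf V\|_F^2$.*

The original theorem also imposes the two conditions

$$
\frac{\lambda_1}{2}>\max_{j\in\mathcal J}\Big\|\frac1n\boldsymbol\epsilon^T\operatorname{diag}(\mathbf X_j)\mathbf H_j^-\mathbf W_j^{-1}\Big\|_\infty, \tag{4}
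$$

$$
\frac{\lambda_2}{2\sqrt n}>\max_{i,j}\frac{|\epsilon_iX_{ij}|}{n\,u_j}. \tag{5}
$$

Here $\mathbf H_j^-$ consists of the first $n-1$ columns of the inverse of the matrix obtained by appending the row $\mathbf 1^T/n$ to $\mathbf H_j$. We use only (5).

**Theorem 1.** *Under Assumption 1 and condition (5), every minimizer $\hat{\mathbf B}$ of (2) satisfies*

$$
\|\hat{\mathbf B}-\mathbf B^*\|_F\le\frac{6(\lambda_1a_1+\lambda_2a_2)}{\gamma},
\qquad
\frac1{2n}\|\tilde{\mathbf X}\operatorname{vec}(\hat{\mathbf B}-\mathbf B^*)\|_2^2\le\frac{18(\lambda_1a_1+\lambda_2a_2)^2}{\gamma}.
$$

These are the original conclusions, with the same cone and constants. One might expect the extra condition (4) to allow better constants. The next result shows that it does not.

**Proposition 1.** *Let $K=2\lambda_1a_1+\tfrac32\lambda_2a_2$.*

*(i) Under Assumption 1 and condition (5), every minimizer satisfies*

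$$
\|\hat{\mathbf B}-\mathbf B^*\|_F\le\frac K\gamma,
\qquad
\frac1{2n}\|\tilde{\mathbf X}\operatorname{vec}(\hat{\mathbf B}-\mathbf B^*)\|_2^2\le\frac{K^2}{2\gamma}.
$$

*(ii) For every even $n$ and all $\lambda_2>0$ and $\lambda_1\ge\lambda_2/\sqrt n$, there is an instance with $p=1$ and unit weights that satisfies Assumption 1, (4) and (5), and whose two errors are at least $(1-1/n)K/\gamma$ and $(1-1/n)^2K^2/(2\gamma)$, respectively.*

By (i), the constants 6 and 18 can both be replaced by 2. Letting $n$ and $\lambda_1/\lambda_2$ grow in (ii) shows that no smaller universal constants work, even under (4).

## 4. Discussion

The proofs of Theorem 1 and Proposition 1(i) extend directly in three ways.

First, condition (5) enters only through its consequence $2\|\operatorname{diag}(\mathbf X_j)\boldsymbol\epsilon\|_2/n<\lambda_2u_j$ for all $j$. This weaker condition may be assumed instead.

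Second, the chains enter only through $\|\mathbf H_j\mathbf v\|_2\le2\|\mathbf v\|_2$. For a graph of maximum degree $d$, summing $(v_k-v_l)^2\le2v_k^2+2v_l^2$ over the edges gives $\|\mathbf H_j\mathbf v\|_2\le\sqrt{2d}\,\|\mathbf v\|_2$. The bounds therefore hold for all such graphs, connected or not, with $a_1$ multiplied by $\sqrt{d/2}$.

Third, adaptive weights may be infinite, with the convention $\infty\cdot0=0$. If a term of $S$ has an infinite coefficient, the bounds are trivial. Otherwise $L(\hat{\mathbf B})\le L(\mathbf B^*)<\infty$. Each term with an infinite coefficient then vanishes on the span of $\hat{\mathbf B}$ and $\mathbf B^*$, and the proofs are unchanged.

Asymptotic use of these bounds needs care. For $j\in\mathcal J$, the matrix with $j$th column $\mathbf 1$ and zeros elsewhere has $T=0<3S$, so Assumption 1 forces $\gamma\le\|\mathbf X_j\|_2^2/n^2$. With bounded covariates and $\mathcal J\neq\emptyset$, the constant $\gamma$ is thus $O(1/n)$. This does not affect the finite-sample results above, but we make no claim about the selection consistency stated in Corollary 1 of Zhong et al. (2023).

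## Appendix A. Proofs

### A.1. Proof of Theorem 1

Put $\mathbf V=\hat{\mathbf B}-\mathbf B^*$ and $\boldsymbol\xi_j=\operatorname{diag}(\mathbf X_j)\boldsymbol\epsilon/n$. We may assume $\mathbf V\ne\mathbf 0$.

By (5), each of the $n$ entries of $\boldsymbol\xi_j$ is less than $\lambda_2u_j/(2\sqrt n)$ in absolute value, so $2\|\boldsymbol\xi_j\|_2<\lambda_2u_j$. Since some column of $\mathbf V$ is nonzero, Cauchy–Schwarz gives

$$
2\sum_j\boldsymbol\xi_j^T\mathbf V_j<\lambda_2\sum_ju_j\|\mathbf V_j\|_2\le S(\mathbf V)+T(\mathbf V). \tag{A.1}
$$

The triangle inequality and $T(\mathbf B^*)=0$ give $P(\mathbf B^*)-P(\hat{\mathbf B})\le S(\mathbf V)-T(\mathbf V)$. Expanding the square in $L(\hat{\mathbf B})\le L(\mathbf B^*)$ therefore yields

$$
0\le Q(\mathbf V)\le2\sum_j\boldsymbol\xi_j^T\mathbf V_j+2\big[P(\mathbf B^*)-P(\hat{\mathbf B})\big]<3S(\mathbf V)-T(\mathbf V). \tag{A.2}
$$

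In particular, Assumption 1 applies to $\mathbf V$.

The vector $\mathbf H_j\mathbf V_j$ is the difference of two reordered subvectors of $\mathbf V_j$, so $\|\mathbf H_j\mathbf V_j\|_2\le2\|\mathbf V_j\|_2$. Applying Cauchy–Schwarz in (3), over $\mathcal I_j$ and then over $\mathcal J$, gives

$$
S(\mathbf V)\le\big(2\lambda_1\sqrt{\bar m}\,\bar w+\lambda_2\bar u\big)\sum_{j\in\mathcal J}\|\mathbf V_j\|_2\le(2\lambda_1a_1+\lambda_2a_2)\|\mathbf V\|_F. \tag{A.3}
$$

With $A=\lambda_1a_1+\lambda_2a_2$, we conclude that

$$
\gamma\|\mathbf V\|_F^2\le Q(\mathbf V)\le3S(\mathbf V)\le6A\|\mathbf V\|_F .
$$

Hence $\|\mathbf V\|_F\le6A/\gamma$, and then $Q(\mathbf V)/2\le3A\|\mathbf V\|_F\le18A^2/\gamma$. ∎

### A.2. Proof of Proposition 1

(i) Keep the notation above, with $\mathbf V\neq\mathbf 0$. We use a standard convexity refinement of (A.2) (compare Bellec et al., 2017, Proposition 3.2). For $0<t\le1$, the optimality of $\hat{\mathbf B}$ and the convexity of $P$ give

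$$
0\le\frac{L(\hat{\mathbf B}-t\mathbf V)-L(\hat{\mathbf B})}{t}
\le-\Big(1-\frac t2\Big)Q(\mathbf V)+\sum_j\boldsymbol\xi_j^T\mathbf V_j+P(\mathbf B^*)-P(\hat{\mathbf B}).
$$

Letting $t\downarrow0$, we obtain $Q(\mathbf V)\le\sum_j\boldsymbol\xi_j^T\mathbf V_j+S(\mathbf V)-T(\mathbf V)$.

Splitting the middle sum of (A.1) into $j\in\mathcal J$ and $j\notin\mathcal J$ shows that $2\sum_j\boldsymbol\xi_j^T\mathbf V_j\le\lambda_2a_2\|\mathbf V\|_F+T(\mathbf V)$. Together with (A.3), this gives $Q(\mathbf V)\le K\|\mathbf V\|_F$. Assumption 1 applies to $\mathbf V$ by (A.2), so $\gamma\|\mathbf V\|_F^2\le Q(\mathbf V)\le K\|\mathbf V\|_F$. Both bounds follow.

(ii) Take $p=1$, $\mathbf X_1=\mathbf 1$, unit weights and the chain $1\to2\to\dots\to n$. Then $Q(\mathbf V)=\|\mathbf V\|_F^2/n$, so Assumption 1 holds with $\gamma=1/n$. Put

$$
s_i=(-1)^i,\qquad \mathbf g=(s_1,2s_2,\dots,2s_{n-1},s_n)^T,\qquad \theta=1-\frac1n,\qquad c=\frac{\theta\sqrt n\,\lambda_2}{2},
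$$

and choose

$$
\boldsymbol\epsilon=-c\,\mathbf s,\qquad \mathbf B^*=(1+c+\sqrt n\,\lambda_2)\,\mathbf s+n\lambda_1\mathbf g .
$$

The entries of $\mathbf B^*$ alternate in sign, so $a_1=\sqrt{n-1}$ and $a_2=1$.

The $k$th column of $\mathbf H_1^-$ has entries $\mathbb 1\{i\le k\}-k/n$. Because $n$ is even, the errors sum to zero, and the inner product of this column with $\boldsymbol\epsilon$ is $\sum_{i\le k}\epsilon_i\in\{0,c\}$. The right sides of (4) and (5) thus both equal $c/n$. Both conditions hold, since $c/n<\lambda_2/(2\sqrt n)\le\lambda_1/2$.

The function $\|\mathbf H_1\cdot\|_1$ is differentiable at $\mathbf s$ with gradient $\mathbf g$, so

$$
\nabla L(\mathbf s)=\frac{\mathbf s-\mathbf B^*-\boldsymbol\epsilon}{n}+\lambda_1\mathbf g+\frac{\lambda_2}{\sqrt n}\,\mathbf s=\mathbf 0 .
$$

As $L$ is strictly convex here, $\hat{\mathbf B}=\mathbf s$. Using $\|\mathbf s\|_2=\sqrt n$ and $\mathbf s^T\mathbf g=2(n-1)$, we find

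$$
\gamma\|\hat{\mathbf B}-\mathbf B^*\|_F\ge\frac{\mathbf s^T(\mathbf B^*-\hat{\mathbf B})}{n\sqrt n}
=2\sqrt\theta\,\lambda_1a_1+\Big(1+\frac\theta2\Big)\lambda_2a_2\ge\theta K .
$$

The lower bound for the prediction error follows because $Q(\mathbf V)=\gamma\|\mathbf V\|_F^2$ in this instance. ∎
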